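\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm,bm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\clconv}{\operatorname{cl\,conv}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Outlier detection in regression:\\
an elementary proof of the convex hull theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The conic formulations of G\'omez and Neto for regression with outliers rest
on one theorem, which describes the closed convex hull of a regularized
squared residual that a binary variable can switch off. Their proof builds a
semidefinite extended formulation, converts it to a second-order conic one,
and projects. We give a short, self-contained proof that expands one square
and exhibits one line segment. It writes each point of the hull explicitly as
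a convex combination of two feasible points, and so shows that taking the
closure is unnecessary. A description of the hull in the original variables
follows by minimizing a quadratic in one variable.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given observations $(\bm a_i,y_i)\in\R^n\times\R$, $i=1,\dots,m$, the
\emph{least trimmed squares} (LTS) estimator \cite{Rousseeuw} with Tikhonov
regularization solves
\begin{equation}\label{eq:lts}
\begin{aligned}
\min_{\bm x,\bm z}\;&\sum_{i=1}^m(y_i-\bm a_i^\top\bm x)^2(1-z_i)
 +\lambda\|\bm T\bm x\|_2^2\\
\text{s.t.}\;&\textstyle\sum_{i=1}^m z_i\le m-h,\quad
 \bm x\in\R^n,\quad\bm z\in\{0,1\}^m.
\end{aligned}
\end{equation}
Setting $z_i=1$ discards observation $i$, and at least $h$ observations are
kept. To solve \eqref{eq:lts} by branch-and-bound one needs good convex
relaxations. G\'omez and Neto \cite{GN} showed that convexifying each summand
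alone gives only the bound $0$, and that the remedy is to convexify it
together with a share of the regularizer.

\subsection{The set associated with one observation}

Fix $c\in\R$, $\bm a\in\R^n$ and a symmetric positive definite matrix
$\bm Q\in\R^{n\times n}$. One summand and its share of the regularizer have
the epigraph
\[
Y_{c,\bm Q}=\left\{(\bm x,z,t)\in\R^n\times\{0,1\}\times\R:
t\ge\bm x^\top\bm Q\bm x+(c-\bm a^\top\bm x)^2(1-z)\right\}.
\]
Discarding an observation is the same as allowing a free correction $w$ to its
response. This leads to the set
\begin{align*}
\hat Y_{c,\bm Q}=\big\{(\bm x,z,t,w)\in\R^n\times\{0,1\}\times\R^2:\;
&t\ge\bm x^\top\bm Q\bm x+(c+w-\bm a^\top\bm x)^2,\\
&w(1-z)=0\big\}.
\end{align*}
The main theorem of G\'omez and Neto \cite[Theorem~1]{GN} describes
$\clconv(\hat Y_{c,\bm Q})$ by the bounds on $z$ and a single conic quadratic
representable inequality.

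\subsection{Contributions, outline and notation}

We reprove that theorem, for all $c$, $\bm a$ and $\bm Q\succ0$, without
appealing to any earlier convexification result. Earlier work is discussed in
\S\ref{sec:review}. The proof is in \S\ref{sec:extended} and can be read
independently of that discussion. Two short consequences are given in
\S\ref{sec:original} and \S\ref{sec:lts}, and \S\ref{sec:conclusions}
concludes.

\textbf{Notation.} Bold symbols are vectors and matrices. We write $\conv$ for
the convex hull and $\clconv$ for its closure. At $z=0$, the ratio $w^2/z$
means $0$ if $w=0$ and $+\infty$ otherwise. Throughout,
\[
\sigma=\|\bm Q^{-1/2}\bm a\|_2^2=\bm a^\top\bm Q^{-1}\bm a,\qquad
\delta=\frac1{1+\sigma},\qquad
\bm b=\delta\,\bm Q^{-1}\bm a,
\]
and $\bm L\in\R^{n\times n}$ is an arbitrary solution of
$\bm L\bm L^\top=(\bm Q+\bm a\bm a^\top)^{-1}$.

\section{Review of convexification arguments}\label{sec:review}

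The proof in \cite{GN} starts from a general theorem of Wei, Atamt\"urk,
G\'omez and K\"u\c{c}\"ukyavuz \cite[Theorem~1]{Wei}.\footnote{Numbering and
comparisons refer to the arXiv version of \cite{GN}. We have not been able to
consult the journal version in full.} That theorem describes the closed convex
hull of a positive definite quadratic epigraph with indicators by a
semidefinite constraint, in which a matrix variable ranges over a polytope
spanned by inverses of principal submatrices. It is itself proved by
optimizing an arbitrary linear function, using generalized Schur complements
and the KKT conditions. G\'omez and Neto compute the two block pseudoinverses
that arise for $\hat Y_{c,\bm Q}$ and note that their difference has rank one.
They then replace the semidefinite constraint by second-order cones, following
\cite[pp.~227--229]{NN}, and eliminate the auxiliary variables.

Other general methods for such sets include disjunctive programming \cite{CS}
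and the decision diagrams of Choi et al.\ \cite{Choi}, which are built on the
Gram--Schmidt process. Both produce extended formulations, so a projection
would still have to be carried out. Meng, G\'omez and Mazumder \cite{MGM}
build on the formulations of \cite{GN} by adding optimality conditions.

The ideas closest to ours come from the perspective reformulation
\cite{FG,GL}, which convexifies $t\ge w^2$, $w(1-z)=0$, $z\in\{0,1\}$ as
$t\ge w^2/z$. We borrow two standard observations from it: $w^2/z$ is a
supremum of linear functions (the perspective cuts of \cite{FG}), and it is
linear along rays on which $w/z$ is constant. Moreover, G\'omez and Neto
deduce from their theorem that its inequality is a perspective reformulation
with the largest admissible coefficient \cite[Remark~1]{GN}, and identity
\eqref{eq:square} below is implicit in that remark. Our contribution is to run
this reasoning in the opposite direction. Once the identity is checked by
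hand, moving $\bm x$ along $\bm b$ while $w/z$ stays constant proves the
theorem.

\section{Convexification results}\label{sec:convex}

\subsection{Convexification in the extended space}\label{sec:extended}

For $\bm x\in\R^n$, $z\in[0,1]$ and $w\in\R$, let
\[
F(\bm x,z,w)=c^2+2c(w-\bm a^\top\bm x)
+\left\|\bm L^{-1}(\bm x-w\bm b)\right\|_2^2+\delta\,\frac{w^2}{z}.
\]
With $\bm b$ and $\delta$ written out, this is the right-hand side of the
inequality in \cite[Theorem~1]{GN}.

\begin{theorem}\label{thm:main}
Both $\conv(\hat Y_{c,\bm Q})$ and $\clconv(\hat Y_{c,\bm Q})$ are equal to
\[
S=\left\{(\bm x,z,t,w)\in\R^n\times[0,1]\times\R^2:\;
t\ge F(\bm x,z,w)\right\}.
\]
\end{theorem}

\begin{proof}
It suffices to check three facts: the points of $S$ with binary $z$ form
$\hat Y_{c,\bm Q}$; the set $S$ is closed and convex; and each point of $S$
with fractional $z$ lies between two points of $S$ with binary $z$.

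\paragraph{$\bullet$ Binary points}
Since $\bm Q\bm b=\delta\bm a$ and $\bm a^\top\bm b=\delta\sigma=1-\delta$, we
have $(\bm Q+\bm a\bm a^\top)\bm b=\bm a$. Hence
\begin{equation}\label{eq:square}
\begin{aligned}
\left\|\bm L^{-1}(\bm x-w\bm b)\right\|_2^2
&=(\bm x-w\bm b)^\top(\bm Q+\bm a\bm a^\top)(\bm x-w\bm b)\\
&=\bm x^\top\bm Q\bm x+(\bm a^\top\bm x)^2-2w\,\bm a^\top\bm x+(1-\delta)w^2,
\end{aligned}
\end{equation}
and so $F(\bm x,1,w)=\bm x^\top\bm Q\bm x+(c+w-\bm a^\top\bm x)^2$. The value
$F(\bm x,0,w)$ is the same if $w=0$, and is $+\infty$ otherwise. Thus
$S\cap\{z\in\{0,1\}\}=\hat Y_{c,\bm Q}$.

\paragraph{$\bullet$ Convexity}
For every $z\ge0$, including $z=0$, we have
$w^2/z=\sup_{s\in\R}(2sw-s^2z)$. Therefore $F$ is a supremum of continuous
convex functions, and its epigraph $S$ is closed and convex.

\paragraph{$\bullet$ Segments}
Let $(\bm x,z,t,w)\in S$ with $0<z<1$. Put $\bm u=\bm x-w\bm b$, $r=w/z$ and
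$\varepsilon=t-F(\bm x,z,w)\ge0$. For $\theta\in[0,1]$, the definition of $F$
gives
\[
\varphi(\theta):=F(\bm u+\theta r\bm b,\;\theta,\;\theta r)
=c^2-2c\,\bm a^\top\bm u+\|\bm L^{-1}\bm u\|_2^2+\theta\,\delta(2cr+r^2),
\]
which is affine in $\theta$. So the point
\[
\bm p(\theta)=\big(\bm u+\theta r\bm b,\;\theta,\;
\varphi(\theta)+\varepsilon,\;\theta r\big)
\]
belongs to $S$ and is affine in $\theta$. Consequently
\[
(\bm x,z,t,w)=\bm p(z)=(1-z)\,\bm p(0)+z\,\bm p(1).\qedhere
\]
\end{proof}

\begin{remark}
Taking $w=1$ in \eqref{eq:square} shows that
$\bm x^\top\bm Q\bm x+(1-\bm a^\top\bm x)^2$ has minimizer $\bm b$ and minimum
$\delta$. Thus $\bm b$ is the regularized least squares fit to a unit
response. Along the segment $\bm p(\theta)$, the correction is switched on at
a constant rate, and the regression coefficients move by the fit to that
correction.
\end{remark}

\subsection{Convexification in the original space}\label{sec:original}

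In \cite{GN} the hull of $Y_{c,\bm Q}$ is described without the variable $w$
only for $c=0$, by a separate argument \cite[Proposition~2]{GN}.
Theorem~\ref{thm:main} yields such a description for every $c$.

\begin{proposition}\label{prop:original}
Both $\conv(Y_{c,\bm Q})$ and $\clconv(Y_{c,\bm Q})$ are equal to
\[
\left\{(\bm x,z,t)\in\R^n\times[0,1]\times\R:\;
t\ge\bm x^\top\bm Q\bm x+\frac{(1-z)(c-\bm a^\top\bm x)^2}{1+\sigma z}\right\}.
\]
\end{proposition}

\begin{proof}
Write $\rho=c-\bm a^\top\bm x$. Deleting the coordinate $w$ maps
$\hat Y_{c,\bm Q}$ onto $Y_{c,\bm Q}$, because $w=0$ is forced at $z=0$ and
the best choice at $z=1$ is $w=-\rho$. Linear maps commute with convex hulls,
so $\conv(Y_{c,\bm Q})$ is the projection of $S$.

For $z>0$, identity \eqref{eq:square} gives
\[
F(\bm x,z,w)=\bm x^\top\bm Q\bm x+(\rho+w)^2+kw^2,
\qquad k=\frac{\delta(1-z)}{z}\ge0.
\]
This is smallest at $w=-\rho/(1+k)$, whence
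\begin{equation}\label{eq:min}
\min_{w\in\R}F(\bm x,z,w)
=\bm x^\top\bm Q\bm x+\frac{k}{1+k}\,\rho^2
=\bm x^\top\bm Q\bm x+\frac{1-z}{1+\sigma z}\,\rho^2.
\end{equation}
For $z=0$ the minimum is attained at $w=0$ and again equals the last
expression. The projection of $S$ is therefore the stated set. It is closed
because that expression is continuous on $\R^n\times[0,1]$.
\end{proof}

\section{Application to LTS}\label{sec:lts}

Following \cite[\S4]{GN}, suppose that
$\lambda\bm T^\top\bm T=\sum_{i=1}^m\bm Q_i$ with every $\bm Q_i\succ0$. Let
$F_i$ be the function $F$ for the data
$(c,\bm a,\bm Q)=(y_i,\bm a_i,\bm Q_i)$. The corresponding conic relaxation of
\eqref{eq:lts} has objective $\sum_iF_i(\bm x,z_i,w_i)$. Each $w_i$ occurs in
only one term, so \eqref{eq:min} eliminates it and leaves
\begin{align*}
\min_{\bm x,\bm z}\;&\sum_{i=1}^m
\frac{1-z_i}{1+z_i\,\bm a_i^\top\bm Q_i^{-1}\bm a_i}\,
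(y_i-\bm a_i^\top\bm x)^2+\lambda\|\bm T\bm x\|_2^2\\
\text{s.t.}\;&\textstyle\sum_{i=1}^m z_i\le m-h,\quad
\bm x\in\R^n,\quad\bm z\in[0,1]^m.
\end{align*}
The weights agree with those of \eqref{eq:lts} when $\bm z$ is binary. By
Proposition~\ref{prop:original}, the objective is jointly convex in
$(\bm x,\bm z)$.

\section{Conclusions}\label{sec:conclusions}

The theorem of G\'omez and Neto holds because $F$ is convex, is exact at binary
$z$, and is affine along the segments on which $\bm x-w\bm b$ and $w/z$ are
constant. Each of these facts takes a few lines to verify, and no semidefinite
lifting, conic conversion or optimality condition is required.

\end{document}
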